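\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newdefinition{rmk}{Remark}
\newdefinition{example}{Example}
\newdefinition{definition}{Definition}
\newcommand{\Nek}{\mathcal{N}}

\begin{document}

\begin{frontmatter}

\title{Optimal one-pass bounds for the infinity norm of the inverse of Nekrasov matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far the bounds of Li, Pei, Gao and Li for the inverse of a Nekrasov matrix can be improved in one pass over the rows. The competitors are all locally bounded upper bounds that keep $s$ real numbers, depending continuously on the rows already read. Accuracy is measured by the worst ratio to the infinity norm of the inverse of the comparison matrix, under given limits on the sorted Nekrasov ratios $h_i(A)/|a_{ii}|$. We find the exact optimum for every order $n\ge9$ and every $s$. For $k\le n/4$, a memory of $2k(n+1-2k)$ numbers allows the largest Nekrasov ratio to be replaced by the mean of the $k$ largest, and no smaller memory does. The bound attaining this costs $O(kn^2)$ operations and never exceeds the bounds of Li et al. Numerical examples are included.
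\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $A=[a_{ij}]\in\mathbb{C}^{n,n}$, $n\ge2$, and $N=\{1,\ldots,n\}$. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. If it has a nonnegative inverse, then $A$ is an $H$-matrix and $|A^{-1}|\le\langle A\rangle^{-1}$ \cite{Be}. Hence
\[
\|A^{-1}\|_\infty\le\nu(A):=\|\langle A\rangle^{-1}\|_\infty ,
\]
with equality when $A=\langle A\rangle$, that is, for $M$-matrices. So $\nu(A)$ is the best upper bound that uses only the moduli of the entries. Cheaper bounds go back to Varah \cite{Va}, who treated strictly diagonally dominant (SDD) matrices. Much later work concerns the following class, which lies between SDD matrices and $H$-matrices \cite{Cv}.

\begin{definition}
A matrix $A$ with nonzero diagonal entries is a Nekrasov matrix if $h_i(A)<|a_{ii}|$ for all $i\in N$, where
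\[
h_i(A)=\sum_{j<i}\frac{|a_{ij}|}{|a_{jj}|}h_j(A)+\sum_{j>i}|a_{ij}| .
\]
\end{definition}

Throughout, we write
\[
z_i(A)=1+\sum_{j<i}\frac{|a_{ij}|}{|a_{jj}|}z_j(A),\qquad
y_i=\frac{z_i(A)}{|a_{ii}|},\qquad p_i=\frac{h_i(A)}{|a_{ii}|},
\]
and call $p_1,\ldots,p_n$ the ratios of $A$. Let $\rho=\max_{i\in N}p_i$, and let $\sigma_k$ be the mean of the $k$ largest among $p_2,\ldots,p_n$.

Cvetkovi\'c et al.\ \cite{Cv} gave two bounds for $\|A^{-1}\|_\infty$, the first being $\max_iy_i/(1-\rho)$. Li, Pei, Gao and Li \cite{Li} sharpened both by scaling the first column of an auxiliary SDD matrix with a parameter $\mu$. For the values of $\mu$ selected there, their results can be written as follows.

\begin{thm}\emph{\cite{Li}}\label{thLi}
Let $A$ be a Nekrasov matrix and $\Delta=\min_{i\ne1}(|a_{ii}|-h_i(A))$. Then
\begin{equation}\label{Li1}
\|A^{-1}\|_\infty\le\left(1+\frac{\rho}{1-\sigma_1}\right)\max_{i\in N}y_i
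\end{equation}
and
\begin{equation}\label{Li2}
\|A^{-1}\|_\infty\le\max\left\{1,\frac{\Delta+h_1(A)}{|a_{11}|}\right\}\frac{\max_{i\in N}z_i(A)}{\Delta}.
\end{equation}
\end{thm}

A different improvement of \cite{Cv} is due to Kolotilina.

\begin{thm}\emph{\cite{Ko1}}
Let $A$ be a Nekrasov matrix. Then
\begin{equation}\label{Ko}
\|A^{-1}\|_\infty\le\max_{i\in N}\frac{y_i}{1-p_i}.
\end{equation}
\end{thm}

Further bounds, based on partitions, on a second triangular solve or on scaling matrices, can be found in \cite{Ko2,Ko3,OP}.

Since $\max_iy_i\le\nu(A)$, the bound (\ref{Li1}) overestimates $\nu(A)$ by a factor of at most $1+\rho/(1-\sigma_1)$. This stays bounded as $p_1\to1$, so the parameter $\mu$ makes the first row harmless. Moreover, (\ref{Li1})--(\ref{Ko}) are computed by reading the rows once and keeping about two numbers per row. It is natural to ask whether other rows can be made harmless too, and how many numbers this takes.

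This paper answers the question exactly. In Section 2 we construct bounds $\Phi_k$ that never exceed (\ref{Li1})--(\ref{Ko}), cost $O(kn^2)$ operations, and satisfy
\[
\nu(A)\le\Phi_k(A)\le\left(1+\frac{\rho}{1-\sigma_k}\right)\nu(A).
\]
In Section 3 we prove a matching lower bound. It applies to every locally bounded estimate that reads the rows once, in order, and keeps $s$ continuous functions of the rows read, whatever these functions are. For $n\ge9$, and for the worst case under given limits on the sorted ratios, the outcome is as follows (Theorem \ref{thmain}).
\begin{itemize}
\item For $s<2n-2$ no finite factor is possible.
\item For $2n-2\le s<\lfloor(n+1)^2/4\rfloor$ the bound $\Phi_k$ is optimal, where $k\le n/4$ is the largest integer with $2k(n+1-2k)\le s$. In particular, the worst-case factor of (\ref{Li1}) cannot be lowered with fewer than $4n-12$ numbers.
\item For $s\ge\lfloor(n+1)^2/4\rfloor$ one can compute $\nu(A)$ itself.
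\end{itemize}
We also give a lower bound in bits, which needs no continuity. Methods that return to earlier rows are not covered by these lower bounds. Section 4 contains numerical examples.

Several tools are borrowed. The pruning rule of Section 2 is that of the Misra--Gries summary \cite{MG}, in the form used for merging summaries in \cite{Ag}. Elimination with a limited number of entries per row is familiar from incomplete factorizations \cite{Sa}. Giving two indistinguishable beginnings the same ending is the usual argument of one-way communication complexity \cite{KN}. We find the two beginnings by the Borsuk--Ulam theorem, as is done for nonlinear widths \cite{DHM} and for the topological Radon theorem \cite{BB}.

\section{A family of bounds for the inverse of Nekrasov matrices}

We begin with some notation and two lemmas. By $E$ we denote an identity matrix and by $e$ a column of ones. Fix $1\le k\le n-1$. A row vector $f\in\mathbb{R}^n$ is called \emph{flat} if
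\[
f_1=0\quad\text{and}\quad 0\le f_j\le fe/k\quad(j\in N).
\]
Nonnegative combinations of flat vectors are flat.

\begin{lem}\label{leflat}
Let $f$ be flat, let $x\in\mathbb{R}^n$, and let $\tau$ be the mean of the $k$ largest among $x_2,\ldots,x_n$. Then $fx\le(fe)\tau$.
\end{lem}

\begin{proof}
Let $S$ index these $k$ entries and let $a$ be the least of them. Then
\[
fx=(fe)a+\sum_{j\ne1}f_j(x_j-a)\le(fe)a+\frac{fe}{k}\sum_{j\in S}(x_j-a)=(fe)\tau .\qedhere
\]
\end{proof}

For each row $i$ already read we keep a \emph{record} $(w_i,q_i,g_i)$. It consists of two nonnegative numbers and a nonnegative row vector $g_i=[g_{ij}]\in\mathbb{R}^n$ with $g_{i1}=0$. To \emph{prune} the record, let $\vartheta$ be the $k$th largest entry of $g_i$, put $f_j=\min\{g_{ij},\vartheta\}$, and replace $(q_i,g_i)$ by $(q_i+fe,\,g_i-f)$. The new $g_i$ has at most $k-1$ nonzero entries. The removed part $f$ is flat, because its largest entry $\vartheta$ occurs at least $k$ times.

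Given a Nekrasov matrix $A$, perform the following step for $m=1,\ldots,n$.

\medskip\noindent
(I) Put $\delta=\sum_{i<m}|a_{mi}|g_{im}$ and $d=|a_{mm}|-\delta$. Create the record
\begin{gather*}
w_m=\frac1d\Big(1+\sum_{i<m}|a_{mi}|w_i\Big),\qquad
q_m=\frac1d\sum_{i<m}|a_{mi}|q_i,\\
g_{mj}=\frac1d\Big(|a_{mj}|+\sum_{i<m}|a_{mi}|g_{ij}\Big)\quad(j>m),\qquad g_{mj}=0\quad(j\le m),
\end{gather*}
and prune it.

\medskip\noindent
(II) For each $i<m$, let $\theta=g_{im}$, set $g_{im}$ to zero, add $\theta(w_m,q_m,g_m)$ to the $i$th record, and prune the result.

\medskip
This is Gauss--Jordan elimination with pruning. After step $m$ all $g_i$ are supported in $\{m+1,\ldots,n\}$, so they vanish after step $n$. With the final values of $w_i$ and $q_i$, define
\begin{equation}\label{Phi}
t_k=\max_{\substack{S\subseteq N\setminus\{1\}\\|S|=k}}\frac{\sum_{i\in S}w_i}{\sum_{i\in S}(1-q_i)},\qquad
\Phi_k(A)=\max_{i\in N}\,(w_i+t_kq_i).
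\end{equation}
For $k=1$, pruning removes all of $g_i$. Then $w_i=y_i$, $q_i=p_i$, and
\begin{equation}\label{Phi1}
t_1=\max_{i\ne1}\frac{y_i}{1-p_i},\qquad \Phi_1(A)=\max\{t_1,\ y_1+t_1p_1\},
\end{equation}
which simply combines the ideas of \cite{Li} and \cite{Ko1}. The next lemma shows, in particular, that the construction is well defined for every $k$.

\begin{lem}\label{leinv}
Let $A$ be a Nekrasov matrix and $x=\langle A\rangle^{-1}e$. Then $d>0$ at every step. Moreover, with $\bar q_i=q_i+g_ie$, each record satisfies the following after every step:
\begin{itemize}
\item[\rm(a)] $\bar q_i\le p_i$;
\item[\rm(b)] $w_i+t_1\bar q_i\le y_i+t_1p_i$, where $t_1$ is given by (\ref{Phi1});
\item[\rm(c)] $x_i=w_i+g_ix+R_ix$ for some flat $R_i$ with $R_ie=q_i$.
\end{itemize}
\end{lem}

\begin{proof}
Pruning changes neither $w_i$ nor $\bar q_i$, and it preserves (c) if we add the removed part to $R_i$. So it suffices to check the other operations of step $m$, assuming (a)--(c) for $i<m$ before that step. Write $\bar x_i=y_i+t_1p_i$, and note that $\bar x_i\le t_1$ for $i\ne1$.

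Consider (I). By (a),
\[
0\le\sum_{j>m}|a_{mj}|+\sum_{i<m}|a_{mi}|(\bar q_i-g_{im})\le h_m(A)-\delta .
\]
Thus $\delta\le h_m(A)<|a_{mm}|$ and $d>0$. The middle expression equals $d\bar q_m$, whence
\[
\bar q_m\le\frac{h_m(A)-\delta}{|a_{mm}|-\delta}\le p_m .
\]
By (b) and the recursions for $z_m(A)$ and $h_m(A)$,
\[
d(w_m+t_1\bar q_m)\le1+t_1\sum_{j>m}|a_{mj}|+\sum_{i<m}|a_{mi}|\bar x_i-t_1\delta
=|a_{mm}|\bar x_m-t_1\delta .
\]
This is at most $d\bar x_m$, since $\bar x_m\le t_1$ if $m\ne1$ and $\delta=0$ if $m=1$. Finally, substitute (c) for each $x_i$, $i<m$, in the equation $|a_{mm}|x_m=1+\sum_{j\ne m}|a_{mj}|x_j$, and move the term $\delta x_m$ to the left. This gives (c) for the new record, with $R_m=d^{-1}\sum_{i<m}|a_{mi}|R_i$.

Consider (II), where $m\ge2$. The number $\bar q_i$ changes by $\theta(\bar q_m-1)\le0$, and $w_i+t_1\bar q_i$ changes by $\theta(w_m+t_1\bar q_m-t_1)\le0$. So (a) and (b) persist. Substituting (c) for $x_m$ in the term $\theta x_m$ of $g_ix$ shows that (c) persists, with $R_i+\theta R_m$ in place of $R_i$.
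\end{proof}

\begin{thm}\label{thupper}
Let $A\in\mathbb{C}^{n,n}$ be a Nekrasov matrix and $1\le k\le n-1$. Then
\begin{equation}\label{upper}
\|A^{-1}\|_\infty\le\nu(A)\le\Phi_k(A)\le\left(1+\frac{\rho}{1-\sigma_k}\right)\nu(A).
\end{equation}
Furthermore, $\Phi_k(A)\le\Phi_1(A)$, and $\Phi_1(A)$ is at most each of the bounds (\ref{Li1}), (\ref{Li2}) and (\ref{Ko}). The number $\Phi_k(A)$ can be computed from the $|a_{ij}|$ with $O(kn^2)$ arithmetic operations and comparisons.
\end{thm}

\begin{proof}
Let $x=\langle A\rangle^{-1}e\ge0$, so that $\nu(A)=\max_ix_i$. Let $S$ index the $k$ largest among $x_2,\ldots,x_n$, and let $\tau$ be their mean. After step $n$, Lemmas \ref{leflat} and \ref{leinv} give
\[
w_i\le x_i\le w_i+\tau q_i,\qquad q_i\le p_i<1\qquad(i\in N).
\]
Summing over $S$ yields $\tau\sum_{i\in S}(1-q_i)\le\sum_{i\in S}w_i$. Hence $\tau\le t_k$ and $\nu(A)\le\Phi_k(A)$. Also $w_i\le\nu(A)$ and $q_i\le p_i$, so $t_k\le\nu(A)/(1-\sigma_k)$. This proves (\ref{upper}).

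By Lemma \ref{leinv}(b), $w_i\le t_1(1-q_i)$ for $i\ne1$. Therefore $t_k\le t_1$ and
\[
w_i+t_kq_i\le y_i+t_1p_i\le\Phi_1(A)\qquad(i\in N).
\]
The comparison of $\Phi_1(A)=\max_i(y_i+t_1p_i)$ with (\ref{Li1}) follows from $t_1\le\max_iy_i/(1-\sigma_1)$. For (\ref{Li2}), let $Z=\max_iz_i(A)\ge1$. Then $t_1\le Z/\Delta$ and
\[
y_1+t_1p_1=\frac{1+t_1h_1(A)}{|a_{11}|}\le\frac{Z}{\Delta}\cdot\frac{\Delta+h_1(A)}{|a_{11}|}.
\]
If $K$ denotes the bound (\ref{Ko}), then $t_1\le K$ and $y_i+t_1p_i\le(1-p_i)K+p_iK=K$.

With sparse storage of the $g_i$ and linear-time selection, each step takes $O(kn)$ operations. Finding $t_k$ means choosing $k$ of $n-1$ positively weighted values so as to maximize their weighted average, which takes $O(n)$ operations \cite{EH}.
\end{proof}

\begin{example}\label{ex1}
Take $k=2$ and the matrix
\[
A_1=\begin{bmatrix}-7&1&-0.2&2\\7&88&2&-3\\2&0.5&13&-2\\0.5&3&1&6\end{bmatrix}
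\]
from \cite{Cv,Li}. To four decimals, the final records are
\[
w=(0.1740,\,0.0277,\,0.1383,\,0.2181),\quad q=(0.3248,\,0.0721,\,0.0641,\,0.0738).
\]
So $t_2=0.1914$ and $\Phi_2(A_1)=0.2362$, while $\nu(A_1)=0.2294$. The bounds (\ref{Li1}), (\ref{Li2}) and (\ref{Ko}) are $0.3288$, $0.4594$ and $0.2632$.
\end{example}

\begin{rmk}
The factor in (\ref{upper}) gains nothing from a larger $k$ when all ratios are equal. One may therefore suspect that the stored numbers could be put to better use. The next section shows that, in the worst case, they cannot.
\end{rmk}

\section{The optimality of the new bounds}

We first make the competition precise. Let $\Nek_n$ be the set of Nekrasov matrices of order $n$, and let $A^{[m]}$ consist of the first $m$ rows of $A$.

\begin{definition}\label{defmem}
A \emph{bound} is a locally bounded function $\Phi:\Nek_n\to\mathbb{R}$ with $\Phi(A)\ge\|A^{-1}\|_\infty$ for all $A$. It \emph{has memory} $s$ if, for each $1\le m<n$, there is a continuous map
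\[
\Sigma_m:\{A^{[m]}:A\in\Nek_n\}\to\mathbb{R}^s
\]
such that $\Phi(A)$ is determined by $\Sigma_m(A^{[m]})$ and the last $n-m$ rows of $A$.
\end{definition}

The amount of computation is unrestricted, and $\Phi$ itself need not be continuous. Local boundedness is automatic for any improvement of (\ref{Li1}), because (\ref{Li1}) is continuous in $A$. The bounds (\ref{Li1}) and (\ref{Ko}) have memory $2n-2$: keep $y_i$ and $p_i$ for $i\le m$. The bound (\ref{Li2}) needs only a running maximum and a running minimum in addition.

\begin{definition}
A \emph{profile} is a sequence $\pi$ with $1>\pi_1\ge\cdots\ge\pi_n>0$. Let $\Nek(\pi)$ consist of the $A\in\Nek_n$ whose $j$th largest ratio is at most $\pi_j$ for all $j$. Put
\[
\gamma(\Phi,\pi)=\sup_{A\in\Nek(\pi)}\frac{\Phi(A)}{\nu(A)},\qquad
\Gamma_k(\pi)=1+\frac{\pi_1}{1-(\pi_1+\cdots+\pi_k)/k},
\]
and $\Gamma_0(\pi)=\infty$.
\end{definition}

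By Theorem \ref{thupper}, $\gamma(\Phi_k,\pi)\le\Gamma_k(\pi)$ for every profile.

\subsection{\textbf{A lower bound for the overestimation factor}}

Write $n=m+l$ with $m,l\ge1$. A \emph{head} is a pair $(b,V)$, where $b\in\mathbb{R}^m$ is positive and $V\in\mathbb{R}^{m,l}$ is nonnegative, with rows $V_r$ and row sums $v_r\in(0,1)$. A \emph{tail} is a triple $(i,\lambda,c)$, where $1\le i\le m$, $\lambda\in\mathbb{R}^l$ is nonnegative and $c\in\mathbb{R}^l$ is positive. Together they define
\begin{equation}\label{test}
A=\operatorname{diag}(b,c)^{-1}\begin{bmatrix}E&-V\\-\Lambda&E\end{bmatrix},
\end{equation}
where $\Lambda\in\mathbb{R}^{l,m}$ has $i$th column $\lambda$ and is zero elsewhere. The first $m$ rows depend only on the head, and the others only on the tail.

\begin{lem}\label{letest}
The ratios of (\ref{test}) are $v_1,\ldots,v_m,\lambda_1v_i,\ldots,\lambda_lv_i$. If all of them are less than $1$, then $A$ is a Nekrasov $M$-matrix and
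\[
\|\xi\|_\infty\le\nu(A)\le\|\xi\|_\infty+\|b\|_\infty,\qquad\text{where}\quad
\xi=c+\frac{b_i+V_ic}{1-V_i\lambda}\,\lambda .
\]
\end{lem}

\begin{proof}
The ratios are read off from the definition, and $A=\langle A\rangle$. Note that $V_i\lambda\le v_i\max_j\lambda_j<1$. Let $Ax=e$, and let $\xi$ consist of the last $l$ entries of $x$. Then $x_r=b_r+V_r\xi$ for $r\le m$, and $\xi=c+x_i\lambda$. Solving for $x_i$ gives the formula for $\xi$, and $0\le x_r\le\|b\|_\infty+\|\xi\|_\infty$.
\end{proof}

The next lemma describes two heads that a good bound must not confuse.

\begin{lem}\label{lesep}
Let $\pi$ be a profile, $1\le k\le n$ and $0\le\varepsilon<1$. Let $(b,V)$ and $(b',V')$ be heads with all row sums at most $\pi_n$. Suppose that, for some $i$, the support $S$ of $V_i$ has at most $k$ elements and
\[
V_ie=V'_ie=v,\qquad \sum_{j\in S}V'_{ij}\le\varepsilon v .
\]
Then there are tails, indexed by $T\ge1$, that complete the two heads to $M$-matrices $A_T,A'_T\in\Nek(\pi)$ with
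\[
\liminf_{T\to\infty}\frac{\nu(A_T)}{\nu(A'_T)}\ge(1-\varepsilon)\Gamma_k(\pi).
\]
\end{lem}

\begin{proof}
List $S$ as $j_1,\ldots,j_{|S|}$ so that $V_{ij_1}\ge V_{ij_2}\ge\cdots$. Take the tail $(i,\lambda,c)$ with
\[
\lambda_{j_a}=\pi_a/v,\quad c_{j_a}=T\quad(1\le a\le|S|),\qquad \lambda_j=0,\quad c_j=1\quad(j\notin S).
\]
Each of the two matrices has the ratios $\pi_1,\ldots,\pi_{|S|}$, and its other ratios are at most $\pi_n$. So both belong to $\Nek(\pi)$.

The numbers $V_{ij_a}/v$, padded with zeros to length $k$, are nonincreasing and sum to $1$. Chebyshev's sum inequality gives $V_i\lambda\ge(\pi_1+\cdots+\pi_k)/k$. Since $V_ic=vT$, the entry $j_1$ of $\xi$ in Lemma \ref{letest} shows that
\[
\nu(A_T)\ge T+\frac{\pi_1T}{1-V_i\lambda}\ge T\,\Gamma_k(\pi).
\]
On the other hand, $V'_i\lambda\le\varepsilon$ and $V'_ic\le\varepsilon vT+v$. Hence
\[
\nu(A'_T)\le\|b'\|_\infty+T+\frac{b'_i+\varepsilon vT+v}{(1-\varepsilon)v}=\frac{T}{1-\varepsilon}+O(1)
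\]
as $T\to\infty$.
\end{proof}

We shall use the Borsuk--Ulam theorem \cite{Ma} in the following form: a continuous map from the unit sphere of a real normed space of finite dimension greater than $s$ into $\mathbb{R}^s$ takes the same value at some pair of opposite points.

\begin{thm}\label{thlower}
Let $1\le l\le n-1$, and let $\Phi$ be a bound with memory $s<(l+1)(n-l)$. Then, for every profile $\pi$,
\[
\gamma(\Phi,\pi)\ge\Gamma_{\lfloor l/2\rfloor}(\pi).
\]
This remains true if the supremum defining $\gamma(\Phi,\pi)$ is restricted to $M$-matrices.
\end{thm}

\begin{proof}
Let $\gamma\ge1$ be the restricted supremum. We may assume that it is finite. Put $m=n-l$, $\zeta=1/(6\gamma)$ and $\eta=\zeta\pi_n/2$.

Let $X$ be the space of all families $\chi=(\alpha_r,\beta_r,u_r)_{r=1}^m$, where $\alpha_r,\beta_r\in\mathbb{R}$ and $u_r\in\mathbb{R}^l$ is a row vector with $u_re=0$. Its dimension is $(l+1)m>s$. Give it the norm
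\[
\|\chi\|=\max_r\max\left\{|\alpha_r|,\ |\beta_r|,\ \tfrac12\|u_r\|_1\right\}.
\]
If $ue=0$, the positive part $u^+$ has sum $\frac12\|u\|_1$. So, for $\|u\|_1\le2$,
\[
\omega(u)=u^++\left(1-\tfrac12\|u\|_1\right)e^T/l
\]
is nonnegative with sum $1$. To each $\chi$ of norm $1$ assign the head
\[
b_r=\zeta^{(1-\alpha_r)/2},\qquad V_r=\frac{3+\beta_r}{4}\,\eta\,\omega(u_r).
\]
It depends continuously on $\chi$, and $\zeta\le b_r\le1$, $\eta/2\le v_r\le\eta$. The corresponding $m$ rows lie in the domain of $\Sigma_m$, as a tail with $\lambda=0$ shows.

By the Borsuk--Ulam theorem, there is a $\chi$ of norm $1$ such that $\Sigma_m$ takes the same value on the head $(b,V)$ of $\chi$ and the head $(b',V')$ of $-\chi$. Consequently, whenever one tail completes them to Nekrasov matrices $A$ and $A'$,
\begin{equation}\label{same}
\nu(A)\le\Phi(A)=\Phi(A').
\end{equation}
We are free to interchange $\chi$ and $-\chi$. Since $\|\chi\|=1$, one of three cases occurs.

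(I) $|\beta_i|=1$ for some $i$. We may assume that $v_i=\eta$ and $v'_i=\eta/2$. Use the tail $(i,\theta e/\eta,e)$ with $0<\theta<1$. Both matrices are Nekrasov, and $V_i\lambda=\theta$. By Lemma \ref{letest}, $\nu(A)\to\infty$ as $\theta\to1$. Meanwhile $A'$ converges to a Nekrasov matrix, whose last $l$ ratios equal $1/2$. So (\ref{same}) contradicts the local boundedness of $\Phi$.

(II) $|\alpha_i|=1$ for some $i$. We may assume that $b_i=1$ and $b'_i=\zeta$. Use the tail $(i,e/\zeta,e)$. All ratios of both matrices are at most $\pi_n/2$, and $V'_i\lambda\le1/2$. By Lemma \ref{letest},
\[
\nu(A)\ge\frac1\zeta=6\gamma,\qquad \nu(A')\le2+\frac{2(\zeta+\eta)}{\zeta}\le5 .
\]
Then (\ref{same}) gives $6\gamma\le\Phi(A')\le5\gamma$, a contradiction.

(III) $\|u_i\|_1=2$ for some $i$. This is impossible if $l=1$, so in that case $\gamma$ cannot be finite, as claimed. Let $l\ge2$.

We first show that $v_i=v'_i$. Otherwise we may assume $v_i>v'_i$ and use the tail $(i,\theta e/v_i,e)$. As $\theta\to1$, again $\nu(A)\to\infty$, while $A'$ converges to a Nekrasov matrix whose last $l$ ratios equal $v'_i/v_i<1$. This is the contradiction of case (I).

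Thus $V_i=v_iu_i^+$ and $V'_i=v_i(-u_i)^+$. Their supports are disjoint, so we may assume that the support of $V_i$ has at most $k=\lfloor l/2\rfloor$ elements. Apply Lemma \ref{lesep} with $\varepsilon=0$. By (\ref{same}), $\nu(A_T)\le\gamma\,\nu(A'_T)$ for all $T$, and hence $\gamma\ge\Gamma_k(\pi)$.
\end{proof}

\subsection{\textbf{The optimal factor for each memory size}}

We next count the numbers that $\Phi_k$ has to keep.

\begin{lem}\label{lemem}
Let $n\ge9$ and $1\le k\le n/4$. Then $\Phi_k$ is a bound with memory
\[
s_k=2k(n+1-2k).
\]
Moreover, $\nu$ is a bound with memory $\lfloor(n+1)^2/4\rfloor$.
\end{lem}

\begin{proof}
By Theorem \ref{thupper}, $\Phi_k$ is a bound. Fix $m$ and put $l=n-m$. The records after step $m$ are continuous functions of $A^{[m]}$, because $d>0$ and the $k$th largest entry of a vector is continuous. Together with the last $l$ rows they determine $\Phi_k(A)$. Each $g_i$ may be regarded as a nonnegative vector in $\mathbb{R}^l$ with at most $k-1$ nonzero entries. We keep $w_i$ and $q_i$, and encode $g_i$ linearly as follows.

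(I) If $l\ge2k-1$, keep the $2k-2$ sums $\sum_jj^{a}g_{ij}$, $0\le a\le2k-3$. They determine $g_i$, since the difference of two candidates has at most $2k-2$ nonzero entries and Vandermonde matrices are nonsingular. The total is $2k(n-l)\le s_k$.

(II) If $k\le l\le2k-2$, the least entry of $g_i$ is zero. So $g_i$ is determined by the $l-1$ differences of consecutive entries. The total is $(l+1)(n-l)\le s_k$, because $j(n+1-j)$ increases for $j\le2k$.

(III) If $l\le k-1$, keep $g_i$ itself. The total is $(l+2)(n-l)\le(k+1)(n+1-k)$, and
\[
s_k-(k+1)(n+1-k)=(k-1)(n+1)-3k^2+k .
\]
This equals $n-9\ge0$ for $k=2$, and it is at least $k^2-2k-1>0$ for $k\ge3$.

Finally, write the first $m$ rows of $\langle A\rangle$ as $[M_1\ M_2]$, with $M_1$ square. The block $M_1$ is nonsingular, being a principal submatrix of a nonsingular $M$-matrix. The $m(n+1-m)$ entries of $M_1^{-1}[M_2\ e]$ and the last $n-m$ rows determine the solution of $\langle A\rangle x=e$, and hence $\nu(A)$. The maximum of $m(n+1-m)$ is $\lfloor(n+1)^2/4\rfloor$.
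\end{proof}

We can now state the main result.

\begin{thm}\label{thmain}
Let $n\ge9$ and $s\ge1$, and let $\pi$ be a profile. Let $k$ be the largest integer with $0\le k\le n/4$ and $2k(n+1-2k)\le s$. Then, over all bounds $\Phi$ with memory $s$ in the sense of Definition \ref{defmem},
\[
\inf_\Phi\gamma(\Phi,\pi)=
\begin{cases}
\infty, & s<2n-2,\\[2mm]
1+\dfrac{\pi_1}{1-(\pi_1+\cdots+\pi_k)/k}, & 2n-2\le s<\lfloor(n+1)^2/4\rfloor,\\[4mm]
1, & s\ge\lfloor(n+1)^2/4\rfloor .
\end{cases}
\]
In the second case, $\Phi_k$ attains the infimum for all profiles simultaneously.
\end{thm}

\begin{proof}
Every bound has $\gamma(\Phi,\pi)\ge1$, since $E\in\Nek(\pi)$. So the third case follows from Lemma \ref{lemem}.

Let $s<\lfloor(n+1)^2/4\rfloor$. If $k<\lfloor n/4\rfloor$, take $l=2k+1$. Then $s<(l+1)(n-l)$ by the maximality of $k$. If $k=\lfloor n/4\rfloor$, take $l=\lfloor n/2\rfloor$. Then $(l+1)(n-l)=\lfloor(n+1)^2/4\rfloor>s$. In both cases $\lfloor l/2\rfloor=k$, and Theorem \ref{thlower} gives $\gamma(\Phi,\pi)\ge\Gamma_k(\pi)$.

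This settles the first case, where $k=0$. In the second case $k\ge1$, the bound $\Phi_k$ has memory $s$ by Lemma \ref{lemem}, and $\gamma(\Phi_k,\pi)\le\Gamma_k(\pi)$ by Theorem \ref{thupper}.
\end{proof}

The first corollary answers the question raised in the introduction. For fixed $j$ and large $n$, it says that each of $j$ further harmless rows costs two more numbers per row of the matrix.

\begin{cor}
Let $n\ge9$, $0\le j\le n/4-1$ and $0<\rho_0<1$. Let $\mathcal{C}_j$ consist of the $A\in\Nek_n$ for which at most $j$ of $p_2,\ldots,p_n$ exceed $\rho_0$. There is a bound $\Phi$ with memory $s$ such that $\Phi/\nu$ is bounded on $\mathcal{C}_j$ if and only if
\[
s\ge2(j+1)(n-2j-1).
\]
\end{cor}

\begin{proof}
On $\mathcal{C}_j$ we have $\sigma_{j+1}\le(j+\rho_0)/(j+1)$, so $\Phi_{j+1}/\nu\le1+(j+1)/(1-\rho_0)$. With Lemma \ref{lemem}, this proves sufficiency. Conversely, let $\pi$ have $j$ entries $\theta\in(\rho_0,1)$ followed by entries $\rho_0$, so that $\Nek(\pi)\subseteq\mathcal{C}_j$. For smaller $s$, Theorem \ref{thlower} with $l=2j+1$ gives $\gamma(\Phi,\pi)\ge\Gamma_j(\pi)$. This is infinite for $j=0$. Otherwise it equals $1/(1-\theta)$, and we let $\theta\to1$.
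\end{proof}

For a constant profile all the numbers $\Gamma_k(\pi)$, $k\ge1$, coincide. Theorem \ref{thmain} then shows that nothing is gained until there is enough memory for exact elimination.

\begin{cor}
Let $n\ge9$ and $0<\rho_0<1$. On the Nekrasov matrices with $\rho\le\rho_0$, the least worst-case value of $\Phi/\nu$ among bounds with memory $s$ is $1/(1-\rho_0)$ for all $2n-2\le s<\lfloor(n+1)^2/4\rfloor$. It is attained by (\ref{Li1}). At $s=\lfloor(n+1)^2/4\rfloor$ it drops to $1$.
\end{cor}

\subsection{\textbf{A lower bound without continuity}}

Some restriction on $\Sigma_m$ is necessary, since one real number can encode a whole matrix. Instead of requiring continuity, one may count bits. This also covers deterministic one-pass programs that branch or round.

\begin{thm}\label{thbits}
Let $\pi$ be a profile, $k\ge1$ and $0<\varepsilon<1$, and suppose that $Q=\lfloor n/(2k)\rfloor>3/\varepsilon$. Put $m=n-kQ$ and $W=\lceil k/\pi_n\rceil$. Let $\Phi$ be any function with $\Phi(A)\ge\|A^{-1}\|_\infty$ on $\Nek(\pi)$. Suppose that, whenever $A^{[m]}$ has integer entries of modulus at most $W$, the value $\Phi(A)$ is determined by the last $n-m$ rows and a string of $s$ bits depending only on $A^{[m]}$. If
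\[
s<\frac{\varepsilon kn}{2}\log_2\frac{\varepsilon Q}{3},
\]
then $\gamma(\Phi,\pi)\ge(1-\varepsilon)\Gamma_k(\pi)$.
\end{thm}

\begin{proof}
We start with the usual greedy construction of a code. Let $l=kQ$, split $\{1,\ldots,l\}$ into $k$ blocks of size $Q$, and consider the $Q^k$ sets with one element in each block. Put $a=\lfloor\varepsilon k\rfloor+1\le k$. The number of these sets that meet a given one in at least $a$ elements is at most
\[
\binom ka Q^{k-a}\le Q^k\left(\frac{3k}{aQ}\right)^a\le Q^k\left(\frac{3}{\varepsilon Q}\right)^{\varepsilon k}.
\]
Hence there is a family $\mathcal{F}$ of at least $(\varepsilon Q/3)^{\varepsilon k}$ such sets, any two of which share at most $\varepsilon k$ elements.

For $S_1,\ldots,S_m\in\mathcal{F}$, form the head with $b=e/W$, with $V_{rj}=1/W$ for $j\in S_r$, and with $V_{rj}=0$ otherwise. Its row sums are $k/W\le\pi_n$, and the corresponding rows of (\ref{test}) have entries $W$, $-1$ and $0$. Since $m\ge n/2$, there are $|\mathcal{F}|^m>2^s$ such heads. So two of them have the same string. They differ in some row $i$, and thus satisfy the hypotheses of Lemma \ref{lesep}. The result follows from
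\[
\nu(A_T)\le\Phi(A_T)=\Phi(A'_T)\le\gamma(\Phi,\pi)\,\nu(A'_T).\qedhere
\]
\end{proof}

\begin{rmk}
(I) For fixed $\varepsilon$ and $k\le\varepsilon n/24$, Theorem \ref{thbits} shows that a factor below $(1-\varepsilon)\Gamma_k(\pi)$ requires $\Omega(kn\log(n/k))$ bits. For a constant profile and $k=\lfloor\varepsilon n/24\rfloor$, this is $\Omega(n^2)$ bits.

(II) The optimality proved here concerns the worst case over $\Nek(\pi)$. On an individual matrix another bound may be smaller than $\Phi_k$. We do not know the analogue of Theorem \ref{thmain} for two or more passes.
\end{rmk}

\section{Numerical Examples}

\begin{example}
Besides $A_1$ of Example \ref{ex1}, the test matrices of \cite{Cv,Li} are
\[
A_2=\begin{bmatrix}8&1&-0.2&3.3\\7&13&2&-3\\-1.3&6.7&13&-2\\0.5&3&1&6\end{bmatrix},\quad
A_3=\begin{bmatrix}21&-9.1&-4.2&-2.1\\-0.7&9.1&-4.2&-2.1\\-0.7&-0.7&4.9&-2.1\\-0.7&-0.7&-0.7&2.8\end{bmatrix},
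\]
\[
A_4=\begin{bmatrix}5&1&0.2&2\\1&21&1&-3\\2&0.5&6.4&-2\\0.5&-1&1&9\end{bmatrix},\quad
A_5=\begin{bmatrix}6&-3&-2\\-1&11&-8\\-7&-3&10\end{bmatrix},
\]
\[
A_6=\begin{bmatrix}8&-0.5&-0.5&-0.5\\-9&16&-5&-5\\-6&-4&15&-3\\-4.9&-0.9&-0.9&6\end{bmatrix}.
\]
Table 1 shows that $\Phi_2$ is strictly smaller than (\ref{Li1})--(\ref{Ko}) for all six.

\begin{center}
\small
\begin{tabular}{lcccccc}\hline
Matrix & $A_1$ & $A_2$ & $A_3$ & $A_4$ & $A_5$ & $A_6$\\\hline
Smaller of (\ref{Li1}), (\ref{Li2}) &0.3288&0.6885&0.9676&0.5270&1.4266&0.5702\\
The bound (\ref{Ko}) &0.2632&0.5366&0.9676&0.5556&1.4138&0.4928\\
$\Phi_1$ &0.2505&0.5366&0.9676&0.5038&1.4138&0.4928\\
$\Phi_2$ &0.2362&0.5288&0.8924&0.3474&1.1519&0.4793\\
$\nu$ &0.2294&0.5196&0.8759&0.3131&1.1519&0.4474\\\hline
\end{tabular}

\smallskip
Table 1. Bounds for $\|A_i^{-1}\|_\infty$, rounded to four decimals.
\end{center}
\end{example}

\begin{example}
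The gain can be arbitrarily large. Let $n\ge3$ and $1/2\le\theta<1$. Let $A$ agree with $E$ except that
\[
a_{11}=2(n-1),\qquad a_{1j}=-1\quad(j\ne1),\qquad a_{n1}=-2\theta .
\]
Its ratios are $1/2,0,\ldots,0,\theta$, and $y_n=1+\theta/(n-1)$. Pruning removes all of $g_1$, so $w_i=y_i$ and $q_i=p_i$ for all $i$. We obtain
\[
\|A^{-1}\|_\infty=\frac{1+\theta}{1-\theta/(n-1)},\qquad
\Phi_k(A)=y_n+\theta\,\frac{k-1+y_n}{k-\theta}.
\]
For $k\ge2$ both stay bounded as $\theta\to1$. In contrast, (\ref{Li1})--(\ref{Ko}) are at least $\Phi_1(A)=y_n/(1-\theta)$. So is the quasi-Nekrasov bound of \cite{Ko2},
\[
\max_{i\in N}\frac{[M^{-1}e]_i}{[M^{-1}\langle A\rangle e]_i},\qquad M=(|D|-|L|)|D|^{-1}(|D|-|U|),
\]
where $A=D-L-U$ is the splitting into diagonal, strictly lower and strictly upper parts. Indeed, its last quotient equals $y_n/(1-p_n)$. For $n=101$ and $\theta=0.999$, all four earlier bounds exceed $1009$, whereas
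\[
\Phi_2(A)\approx3.016,\qquad\Phi_{10}(A)\approx2.121,\qquad\|A^{-1}\|_\infty\approx2.019 .
\]
\end{example}

\begin{thebibliography}{99}

\bibitem{Ag} P.K. Agarwal, G. Cormode, Z. Huang, J.M. Phillips, Z. Wei, K. Yi, Mergeable summaries, ACM Trans. Database Syst. 38 (2013), Article 26.

\bibitem{BB} E.G. Bajm\'oczy, I. B\'ar\'any, On a common generalization of Borsuk's and Radon's theorem, Acta Math. Acad. Sci. Hungar. 34 (1979) 347--350.

\bibitem{Be} A. Berman, R.J. Plemmons, Nonnegative Matrices in the Mathematical Sciences, SIAM, Philadelphia, 1994.

\bibitem{Cv} L. Cvetkovi\'c, P.-F. Dai, K. Doroslova\v{c}ki, Y.-T. Li, Infinity norm bounds for the inverse of Nekrasov matrices, Appl. Math. Comput. 219 (2013) 5020--5024.

\bibitem{DHM} R.A. DeVore, R. Howard, C. Micchelli, Optimal nonlinear approximation, Manuscripta Math. 63 (1989) 469--478.

\bibitem{EH} D. Eppstein, D.S. Hirschberg, Choosing subsets with maximum weighted average, J. Algorithms 24 (1997) 177--193.

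\bibitem{Ko1} L.Yu. Kolotilina, On bounding inverses to Nekrasov matrices in the infinity norm, J. Math. Sci. 199 (2014) 432--437.

\bibitem{Ko2} L.Yu. Kolotilina, Bounds for the inverses of generalized Nekrasov matrices, Zap. Nauchn. Sem. POMI 428 (2014) 182--195.

\bibitem{Ko3} L.Yu. Kolotilina, New classes of nonsingular matrices and upper bounds for their inverses, Zap. Nauchn. Sem. POMI 482 (2019) 184--200.

\bibitem{KN} E. Kushilevitz, N. Nisan, Communication Complexity, Cambridge University Press, Cambridge, 1997.

\bibitem{Li} C. Li, H. Pei, A. Gao, Y. Li, Improvements on the infinity norm bound for the inverse of Nekrasov matrices, arXiv:1408.5180 (2014).

\bibitem{Ma} J. Matou\v{s}ek, Using the Borsuk--Ulam Theorem, Springer, Berlin, 2003.

\bibitem{MG} J. Misra, D. Gries, Finding repeated elements, Sci. Comput. Programming 2 (1982) 143--152.

\bibitem{OP} H. Orera, J.M. Pe\~na, Infinity norm bounds for the inverse of Nekrasov matrices using scaling matrices, Appl. Math. Comput. 358 (2019) 119--127.

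\bibitem{Sa} Y. Saad, ILUT: a dual threshold incomplete LU factorization, Numer. Linear Algebra Appl. 1 (1994) 387--402.

\bibitem{Va} J.M. Varah, A lower bound for the smallest singular value of a matrix, Linear Algebra Appl. 11 (1975) 3--5.

\end{thebibliography}

\end{document}
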